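# Partially Sufficient Operational Statistics Without a Parametric Model

Claude

*Autonomous unpublished manuscript*

A decision maker who knows the form of a distribution can often replace the data by one statistic. What can be retained when the form is unknown? This study considers costs that are continuous and homogeneous in the mismatch between outcome and decision, and positive whenever the mismatch is nonzero. For every such cost of degree $k$ and every $\epsilon>0$, a fixed finite list of sample averages determines a decision within a factor $1+\epsilon$ of optimal for every distribution with a finite $k$th moment. The list depends on neither the sample size nor the location, scale, or range of the data. For nonpolynomial costs on $\mathbb R^m$ that are smooth away from zero, $\epsilon^{-2m/(m+2k)+o(1)}$ averages suffice. This exponent is optimal among continuous, symmetric, updatable statistics that serve all compact feasible sets and first-stage costs. Two boundaries appear in the newsvendor problem. Averages of functions with a common point of differentiability guarantee no more than the sample mean does. If the order is an affine function of a single covariate, no finite list of averages of continuous functions guarantees a factor below two.

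**Key words:** data-driven decision-making, operational statistics, data reduction, partial sufficiency

## 1 Introduction and Problem Formulation

Operational statistics map data directly to decisions (Liyanage and Shanthikumar 2005, Chu et al. 2008). Jia and Katok (2022) brought data reduction into this literature. For homogeneous payoffs and a distribution known up to scale, they showed that a factorization of the sample density reduces the best homogeneous rule to a multiple of one statistic. They closed with a question about the nonparametric case: for a general class of problems, can one retain some statistics that secure a given percentage of the optimal performance?

Some restriction on the statistics is needed, because the optimal decision is itself a statistic. That statistic does not let a firm discard its records, since it cannot be revised when the next observation arrives. We therefore work with sample averages,
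$$t(\hat{\mathbf x})=\frac1n\sum_{i=1}^nT(\hat x_i),\qquad T:\mathbb R^m\to\mathbb R^d ,$$
which can be updated over time and pooled across sites. Our lower bounds on $d$ cover a wider class that includes sample maxima.

The decision problem is as follows. An outcome $X\in\mathbb R^m$ has an unknown distribution $F$. A decision $a$ is chosen from a nonempty closed set $A\subseteq\mathbb R^m$ at the expected cost
$$L_F(a)=c(a)+\mathbb E_F[\psi(X-a)],\qquad L_F^o=\inf_{a\in A}L_F(a).\tag{1}$$
The first-stage cost $c$ and the mismatch cost $\psi$ are continuous and nonnegative. The mismatch cost is homogeneous of degree $k>0$, so that $\psi(\lambda h)=\lambda^k\psi(h)$ for $\lambda\ge0$. We call $\psi$ *definite* if
$$\kappa=\min_{|h|=1}\psi(h)>0 .$$
Neither convexity nor symmetry is assumed. Newsvendor, transshipment, and single-facility location models have this form.

We answer the question affirmatively for every definite $\psi$, with performance measured by cost. The tool is a factorization of the cost, which takes the place of a factorization of the density (Theorems 1 and 2). We then characterize the convex mismatch costs that allow such a reduction, and find the optimal exponent of $d$ for definite nonpolynomial costs that are smooth away from zero (Theorem 3). For the newsvendor, we show that $T$ must be nowhere differentiable to improve on the sample mean (Theorem 4), and that one covariate defeats every continuous $T$ (Theorem 5). Section 4 gives a finite-sample bound for Lipschitz costs of degree one. It also shows that sample averages cannot guarantee any fixed percentage of newsvendor *profit*, which is why we measure cost.

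Two lines of work are closest. The first concerns summaries for optimization. Gopalan et al. (2024) show that about $\epsilon^{-2/3}$ averages approximate all convex Lipschitz losses on $[0,1]$, and that this is tight up to logarithms. Their error is additive and their support is known in advance. Megow et al. (2026) find averages that outperform moments in a search problem, with a count that grows with the domain. Coresets achieve relative error, but they are adapted to the data, and maintaining them by merging and reducing adds factors that grow with the sample (see Li et al. 2023).

The second line concerns metric embeddings. Assouad (1983) showed how infinitely many scales can share finitely many coordinates, and we use his device. Kahane (1981) constructed a curve $S$ in dimension $O(1/\epsilon)$ with $|S(x)-S(a)|^2=(1\pm\epsilon)|x-a|$. Expanding the square already yields finitely many statistics for the single-item newsvendor. Talagrand (1992), Bartal et al. (2011), and Gottlieb and Krauthgamer (2015) treat other powers and higher dimensions. A squared Euclidean distance, however, is symmetric and of negative type, and a general mismatch cost is neither. Our construction removes both restrictions, and one statistic serves a whole class of costs.

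## 2 Partially Sufficient Operational Statistics

**Definition 1** *A map $T$ is $\epsilon$-sufficient for problem (1) if some rule $r:\mathbb R^d\to A$ satisfies*
$$L_F\big(r(\mathbb E_F[T])\big)\le(1+\epsilon)L_F^o$$
*for every finitely supported $F$. It is $\epsilon$-sufficient for $\psi$ if this holds for every compact $A$ and every $c$, with $r$ allowed to depend on them.*

When $F$ is an empirical distribution, $\mathbb E_F[T]=t(\hat{\mathbf x})$. The definition thus compares a decision based on the statistic with the best decision based on all the data.

For an integer $s\ge1$, let $\|\psi\|_s$ be the smallest bound, on $1/4\le|h|\le4$, for the absolute values and Lipschitz constants of $\psi$ and its partial derivatives of order below $s$.

**Theorem 1 (Factorization Theorem)** *Fix $m$, $k$, and $s$. For every $\epsilon\in(0,1/2)$ there is a continuous $T:\mathbb R^m\to\mathbb R^d$ with*
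$$d\le C(m,k,s)\,\epsilon^{-\frac{2m}{m+2k}-\frac ms}\log(1/\epsilon)$$
*that has the following property. For every degree-$k$ homogeneous $\psi$ with $\|\psi\|_s<\infty$, there is a continuous $u:\mathbb R^m\to\mathbb R^d$ such that*
$$|\psi(x-a)-u(a)\cdot T(x)|\le\epsilon\,\|\psi\|_s\,|x-a|^k\qquad\text{for all }x,a\in\mathbb R^m.\tag{2}$$
*Both $T$ and $u$ are bounded by a multiple of $1+|\cdot|^k$.*

The error in (2) shrinks with the mismatch, everywhere in $\mathbb R^m$. The statistic therefore needs no advance knowledge of where the data will lie or how dispersed they will be. It also depends on the cost only through $k$ and $s$.

The proof splits $\psi$ according to the size of the mismatch. Each size is handled by finitely many functions, and widely separated sizes are stored in the same coordinate. The danger is that a large scale swamps a small one. We avoid it by rewriting each piece exactly in terms of differences $f(x)-f(a)$, which are negligible at scales far above $|x-a|$. The coordinates of $T$ are products of Weierstrass-type series.

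**Theorem 2 (Solution)** *Let $\psi$ be definite and $0<\epsilon\le1$. There are continuous maps $T$ and $u$, of finite dimension and with the growth stated in Theorem 1, such that*
$$|\psi(x-a)-u(a)\cdot T(x)|\le\tfrac\epsilon3\,\psi(x-a)\qquad\text{for all }x,a.\tag{3}$$
*If $\|\psi\|_s<\infty$, one may use the map of Theorem 1 with accuracy $\epsilon\kappa/(3\|\psi\|_s)$. For every closed $A$ and every $c$, the rule*
$$r(t)\in\arg\min_{a\in A}\ \{c(a)+u(a)\cdot t\}\tag{4}$$
*satisfies $L_F(r(\mathbb E_F[T]))\le(1+\epsilon)L_F^o$ for every $F$ with a finite $k$th moment.*

In particular, constraints and first-stage prices may be announced after the data have been discarded.

**Example 1 (Newsvendor Example)** Let the selling price be $1$ and the unit cost $1-q$, where $0<q<1$. Ordering $a$ against demand $x$ earns $qx-\psi_q(x-a)$, with
$$\psi_q(h)=qh^++(1-q)h^-.$$
By *the newsvendor problem* we mean (1) with $\psi=\psi_q$, $A=\mathbb R$, and $c=0$. Here $\kappa=\bar q:=\min(q,1-q)$, and $\|\psi_q\|_s$ is finite for every $s$. For fixed $q$, therefore, $\epsilon^{-2/3+o(1)}$ averages give a $(1+\epsilon)$-optimal order under every demand distribution with a finite mean. This is the exponent that Gopalan et al. (2024) obtain for additive error on a known interval.

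**Example 2 (Two-Stage Linear Program)** Let
$$\psi(h)=\min\{p\cdot y:\ Wy=h,\ y\ge0\},$$
where the prices $p$ are strictly positive and the program is feasible for every $h\in\mathbb R^m$. For instance, $a$ may be the stock at $m$ stores and $y$ the transshipments, lost sales, and disposals. This $\psi$ is definite, of degree one, and Lipschitz with some constant $\Lambda$. Theorem 2 applies with $d=O(\epsilon^{-m-2m/(m+2)}\log(1/\epsilon))$. A single statistic serves all $W$ and $p$ for which $\Lambda/\kappa$ stays below a given bound.

Theorem 2 also covers costs $\ell(a,x)$ that are jointly homogeneous, as in the operational statistics literature. Suppose $\ell$ is continuous on $\mathbb R_+\times\mathbb R_+^m$ and positive except at the origin. By Tietze's theorem, $(x,-a)\mapsto\ell(a,x)$ extends to a definite $\psi$ on $\mathbb R^{m+1}$. One then takes outcomes $(x,0)$ and decisions $(0,a)$.

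## 3 Limits of Data Reduction

We first ask whether definiteness is needed, and whether other kinds of statistics could be shorter.

Call a sequence of maps $t_n:(\mathbb R^m)^n\to\mathbb R^d$, with $d\ge1$, an *updatable statistic* if each $t_n$ is continuous and symmetric in the observations, and $t_{n+1}(\hat{\mathbf x},x)$ is determined by $t_n(\hat{\mathbf x})$ and $x$. Averages of continuous functions qualify, as do sample maxima. Such a statistic is $\epsilon$-sufficient if rules $r_n(t_n(\hat{\mathbf x}))$ meet the bound of Definition 1 for the empirical distribution of every sample.

**Theorem 3 (Necessity)**

*(a) Let $\psi$ be convex. If $\{\psi=0\}$ is a linear subspace, then for every $\epsilon>0$ some continuous $T$ is $\epsilon$-sufficient for $\psi$. Otherwise no updatable statistic is $\epsilon$-sufficient for $\psi$, however large $\epsilon$ is.*

*(b) Let $\psi$ be infinitely differentiable away from zero and not a polynomial. Every updatable statistic that is $\epsilon$-sufficient for $\psi$ has $d\ge\gamma\,\epsilon^{-2m/(m+2k)}$, where $\gamma>0$ depends only on $\psi$.*

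*(c) Every updatable statistic that is $\epsilon$-sufficient for the newsvendor problem has $d\ge\frac12(16\epsilon)^{-2/3}$.*

If the cost in (b) is also definite, the smallest dimension is thus $\epsilon^{-2m/(m+2k)+o(1)}$, and sample averages attain it. Polynomial costs must be excluded, since finitely many moments solve them exactly.

Could familiar functions replace the irregular ones in Theorem 1? They cannot.

**Theorem 4 (Nondifferentiability)** *In the newsvendor problem, ordering the mean costs at most $L_F^o/\bar q$. If $T:\mathbb R\to\mathbb R^d$ is differentiable at even one point and is $\epsilon$-sufficient for this problem, then $1+\epsilon\ge1/\bar q$.*

Any finite combination of moments, histogram counts, and Lipschitz functions has a point of differentiability. At a service level of $95\%$, the worst-case cost ratio of any rule based on them is at least $20$. The statistics of Theorem 2 bring the ratio arbitrarily close to $1$.

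Finally, suppose each demand $y$ is observed with a covariate $z\in[0,1]$, and the decision is an affine ordering rule, as in Ban and Rudin (2019). The cost is
$$L_F(a_0,a_1)=\mathbb E_F[\psi_q(Y-a_0-a_1Z)],\qquad(a_0,a_1)\in\mathbb R^2,\tag{5}$$
and Definition 1 carries over.

**Theorem 5 (One Covariate)** *If a continuous $T:[0,1]\times\mathbb R\to\mathbb R^d$ is $\epsilon$-sufficient for problem (5), then $1+\epsilon\ge1/\bar q\ge2$, whatever the value of $d$.*

No differentiability is assumed here. The proof shows that the geometry of lines in the plane forces the relevant part of any continuous $T$ to be differentiable somewhere. Thus an inventory network of any fixed size admits near-optimal data reduction, whereas one product with one covariate does not.

## 4 Performance Analysis

Theorem 2 compares the solution with the best decision for the sample. The next result compares it with the best decision for the true distribution. The expectation is taken over the sample, and the minimizer in (4) is chosen measurably.

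**Theorem 6** *Let $\psi$ be definite, of degree one, and Lipschitz with constant $\Lambda$. Let $\hat a=r(t(\hat{\mathbf X}))$ be the solution of Theorem 2, computed from $n$ independent draws from any $F$ with a finite mean. Then, for an absolute constant $C$,*
$$\mathbb E[L_F(\hat a)]\le\Big(1+\epsilon+C\,\frac\Lambda\kappa\sqrt{\frac mn}\Big)L_F^o .$$

The factor does not involve $F$. Its second term is the price of data reduction, and its third is the price of sampling. Levi et al. (2007) proved distribution-free relative bounds of this kind for the newsvendor when all the data are kept.

Suppose the payoff is $v(x)-c(a)-\psi(x-a)$, with optimal expected value $\phi^o>0$. A cost ratio of $1+\delta$ then secures the fraction $1-\delta L_F^o/\phi^o$ of the optimal payoff. In Example 1, $L_F^o$ is the expected value of perfect information. Some dependence on $F$ is unavoidable in this conversion.

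**Proposition 1** *For any $T:\mathbb R_+\to\mathbb R^d$ and any $\gamma>0$, no nonnegative order based on $\mathbb E_F[T]$ earns the fraction $\gamma$ of the optimal newsvendor profit for every finitely supported demand distribution $F$.*

Cristi et al. (2026) prove an impossibility of this type for moments. Proposition 1 allows arbitrary functions.

## 5 Discussions and Ending Remarks

For definite homogeneous costs, data reduction does not require a distributional model once a small relative loss is accepted. Homogeneity makes the problem look the same at every scale, and this allows finitely many averages to serve all scales together.

**Benchmarking**

Moment-based rules, beginning with Scarf (1958), keep a few averages and are subject to Theorem 4. Sample average approximation keeps every observation. By Theorem 6 with $\epsilon=n^{-1/2}$, a newsvendor attains expected relative regret $O(n^{-1/2})$ with $n^{1/3+o(1)}$ averages, all specified before any demand is seen.

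**Limitations and Possible Further Research**

The dimension $d$ counts real numbers. As with the sample mean, the digits needed in each number grow logarithmically with the ratio of the range of the data to its spread. Our constants are large and grow quickly with $m$, and problem (4) is generally nonconvex, so the results concern information and not computation.

The distributions behind Theorems 4 and 5 concentrate near a point, so prior bounds on dispersion may change those conclusions. Discontinuous payoffs, such as auction revenue, are not covered. The optimal exponent for the piecewise linear costs of Example 2 is also not determined here when $m\ge2$.

# Appendices

## A Proofs of Theorems 1 and 2

In this appendix, $C$ denotes constants that depend only on $m$, $k$, and $s$. The first lemma lets distant locations share coordinates. It uses the polynomial designs of Nisan and Wigderson (1994). Nearly orthogonal vectors play a similar role in Gopalan et al. (2024).

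**Lemma 1** *Let $\rho$ be a power of two and $b\ge1$ an integer. There are unit vectors $w_z$, $z\in\mathbb Z^m$, in dimension at most $C\rho^{2m}$, such that for $z\ne z'$,*
$$w_z\cdot w_{z'}=0\ \text{ if }|z-z'|_\infty\le\rho^2,\qquad|w_z\cdot w_{z'}|\le b\rho^{-m}\ \text{ if }|z-z'|_\infty\le\rho^{b+1}.$$

**Proof of Lemma 1.** Put $M=\rho^m$ and $K=3^m$, and take a prime $p$ between $2KM$ and $4KM$. Divide $\mathbb Z^m$ into cubes of $M$ points, indexed by $\lfloor z/\rho\rfloor$. Call two distinct cubes *close* if their indices differ by at most $\rho$ in the sup norm, and *near* if they differ by at most $\rho^b$. A cube has fewer than $KM$ close cubes and fewer than $KM^b$ near cubes.

Go through the cubes in a sequence. Each receives a polynomial of degree at most $b$ over $\mathbb F_p$ and $M$ points of its graph in $\mathbb F_p^2$, as follows. Earlier close cubes occupy at most $KM^2\le p^2/4$ points. The graph of a uniformly random polynomial contains on average at most $p/4$ of them. Hence at least $p^{b+1}/2>KM^b$ polynomials have graphs containing at most $p/2$ of them. Choose one that no earlier near cube has used, and choose $M\le p/2$ points of its graph that no earlier close cube occupies.

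Let the vectors of a cube be the rows of an $M\times M$ Hadamard matrix, divided by $\sqrt M$ and placed on the cube's $M$ coordinates in $\mathbb R^{p^2}$. Vectors in the same cube are orthogonal. Close cubes share no coordinate, and near cubes share at most $b$. Both claims follow. $\square$

The second lemma lets distant scales share coordinates. Grouping scales by residue class is the device of Assouad (1983). Identity (6) is what makes it apply to asymmetric kernels of any degree.

**Lemma 2** *Let $f,g,\theta:\mathbb R^m\to[-1,1]$ be Lipschitz with constant $\Lambda\ge1$. Suppose $\theta=1$ wherever $f\ne0$, and $\theta=0$ wherever $g\ne0$. For every integer $J\ge1$ there are at most $CJ$ pairs of continuous functions $u_i,T_i$, each bounded by a multiple of $1+|\cdot|^k$, with*
$$\Big|\sum_{j\in\mathbb Z}2^{jk}f(2^{-j}x)g(2^{-j}a)-\sum_iu_i(a)T_i(x)\Big|\le C\Lambda^C2^{-J/C}|x-a|^k .$$

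**Proof of Lemma 2.** Write $\delta f=f(x)-f(a)$ and $N=\lceil2k\rceil$. Since $fg\equiv0$,
$$\delta f\,\delta g=-f(x)g(a)-f(a)g(x).$$
If the first product on the right is nonzero, then $\delta\theta=1$. If the second is nonzero, then $\delta\theta=-1$. Therefore
$$f(x)g(a)=-\tfrac12\,\delta f\,\delta g\,\big[(\delta\theta)^N+(\delta\theta)^{N+1}\big].\tag{6}$$
Apply (6) at every scale. It then suffices to approximate $\sum_j\prod_{i=1}^nb_{ij}$, where $n\in\{N+2,N+3\}$, each $f_i$ is one of $f,g,\theta$, and
$$b_{ij}=2^{j\alpha}\big[f_i(2^{-j}x)-f_i(2^{-j}a)\big],\qquad\alpha=k/n<1/2 .$$
For $l=1,\dots,J$, define
$$W_{il}(x)=\sum_{j\equiv l\ (\mathrm{mod}\ J)}2^{j\alpha}\big[f_i(2^{-j}x)-f_i(0)\big].$$
All the $b_{ij}$ vanish when $x=a$. Otherwise put $D=|x-a|$ and $j_0=\log_2D$. Then
$$|b_{ij}|\le2^{j\alpha}\min(2,\Lambda D2^{-j})\le2\Lambda D^\alpha2^{-\alpha|j-j_0|}.\tag{7}$$
Taking $a=0$ shows that $W_{il}$ converges locally uniformly and that $|W_{il}(x)|\le C\Lambda|x|^\alpha$. Now consider
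$$\sum_{l=1}^J\prod_{i=1}^n\big[W_{il}(x)-W_{il}(a)\big]=\sum_{j_1\equiv\dots\equiv j_n\ (\mathrm{mod}\ J)}\ \prod_{i=1}^nb_{ij_i}.$$
The left side expands into $2^nJ$ products of a function of $a$ and a function of $x$, each with the required growth. On the right, the terms with $j_1=\dots=j_n$ give the target. In every other term two indices differ by at least $J$, so some index has $|j_i-j_0|\ge J/2$. By (7), these terms total at most $C\Lambda^n2^{-\alpha J/2}D^k$ in absolute value. $\square$

**Proof of Theorem 1.** Normalize $\|\psi\|_s=1$. It is enough to obtain error $C\epsilon$ and then rescale $\epsilon$.

*Step 1: Splitting by scale.* Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_j\chi(2^{-j}\tau)=1$ for $\tau>0$. With $\eta(h)=\psi(h)\chi(|h|)$, homogeneity gives
$$\psi(h)=\sum_j2^{jk}\eta(2^{-j}h).$$
We use Jackson's theorem (Timan 1963, Chapter 5): a periodic function whose derivatives of order below $s$ are bounded and Lipschitz, with constant $1$, is uniformly within $CL^{-s}$ of a trigonometric polynomial of degree at most $L$ in each variable. With $L=\lceil\epsilon^{-1/s}\rceil$, this gives such a polynomial $P$ of period $8$ with $|P-\eta|\le C\epsilon$ on $[-4,4]^m$. In particular, $P$ and its coefficients are bounded by $C$.

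*Step 2: Localizing.* Let $\varphi(x)=\prod_i(1-8m|x_i|)^+$. It is supported in $|x|\le1/8$, and its translates by the lattice $(8m)^{-1}\mathbb Z^m$ sum to $1$. This lattice is a union of $(64m)^m$ cosets $o+8\mathbb Z^m$. Let $\zeta:\mathbb R^m\to[0,1]$ be Lipschitz, equal to $1$ on $3/8\le|y|\le17/8$, and supported in $1/4\le|y|\le3$. Set
$$\Gamma(x,a)=\sum_o\sum_{z\in\mathbb Z^m}\varphi(x-o-8z)\,\zeta(a-o-8z).$$
Then $0\le\Gamma\le1$. Moreover, $\Gamma=1$ when $1/2\le|x-a|\le2$, and $\Gamma=0$ unless $1/8\le|x-a|\le4$. Hence
$$|\Gamma(x,a)P(x-a)-\eta(x-a)|\le C\epsilon\,\mathbb I(|x-a|\ge1/8).$$

*Step 3: Sharing locations.* Let $\rho$ be the least power of two with $\rho^{-(m+2k)}\le\epsilon$, and let $b=\lceil1+m/k\rceil$. With the vectors of Lemma 1, define
$$\Gamma'(x,a)=\sum_o\sum_{z,z'}(w_z\cdot w_{z'})\,\varphi(x-o-8z)\,\zeta(a-o-8z').$$
For each $o$, at most one pair $(z,z')$ contributes. The pairs with $z=z'$ give $\Gamma$. A contributing pair with $z\ne z'$ has $|x-a|\ge8|z-z'|_\infty-4\ge|z-z'|_\infty$. Thus $B(x,a)=\Gamma'(x,a)P(x-a)$ satisfies, with $h=x-a$,
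$$|B(x,a)-\eta(h)|\le C\big[\epsilon\,\mathbb I(|h|\ge\tfrac18)+\rho^{-m}\,\mathbb I(|h|\ge\rho^2)+\mathbb I(|h|\ge\rho^{b+1})\big].$$
For every $R>0$ we have $\sum_j2^{jk}\,\mathbb I(2^{-j}|h|\ge R)\le C(|h|/R)^k$. Summing over scales therefore gives
$$\Big|\sum_j2^{jk}B(2^{-j}x,2^{-j}a)-\psi(h)\Big|\le C\big(\epsilon+\rho^{-m-2k}+\rho^{-(b+1)k}\big)|h|^k\le C\epsilon|h|^k.\tag{8}$$

*Step 4: Sharing scales.* Expand $w_z\cdot w_{z'}$ in coordinates, and expand $P(x-a)$ by the addition formulas. This writes $B$ as a combination, with coefficients bounded by $C$, of at most $C\rho^{2m}L^m$ products $f(x)g(a)$. Here
$$f(x)=e(x)\sum_zw_z(l)\,\varphi(x-o-8z),\qquad g(a)=e'(a)\sum_zw_z(l)\,\zeta(a-o-8z),$$
where $l$ is a coordinate and $e,e'$ are sines or cosines of a common frequency. These functions are bounded by $1$ and are $CL$-Lipschitz. They do not depend on $\psi$; only the coefficients do. They satisfy the hypothesis of Lemma 2 with
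$$\theta(x)=\min\big\{1,\ (2-8\,\mathrm{dist}(x,o+8\mathbb Z^m))^+\big\}.$$
Both $\rho$ and $L$ are polynomial in $1/\epsilon$. So for some $J\le C\log(1/\epsilon)$, the errors from Lemma 2 total at most $\epsilon|h|^k$. Let $T$ collect all the resulting functions of $x$. There are at most $C\rho^{2m}L^mJ$ of them, which is the stated bound, and (8) completes the proof. $\square$

**Proof of Theorem 2.** If $\|\psi\|_s<\infty$, then (3) follows from (2) and $\psi(h)\ge\kappa|h|^k$. In general, choose a degree-$k$ homogeneous $\psi_1$ that is Lipschitz on the unit sphere and within $\epsilon\kappa/6$ of $\psi$ there. Apply Theorem 1 to $\psi_1$ with error at most $(\epsilon\kappa/6)|x-a|^k$.

Taking expectations in (3) shows that $c(a)+u(a)\cdot\mathbb E_F[T]$ lies between $(1-\epsilon/3)L_F(a)$ and $(1+\epsilon/3)L_F(a)$. This objective is continuous and tends to infinity with $|a|$, so it has a minimizer on $A$. The cost of that minimizer is at most $\frac{1+\epsilon/3}{1-\epsilon/3}L_F^o\le(1+\epsilon)L_F^o$. $\square$

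## B Proof of Theorem 3

The next lemma says that, on a finite set, an updatable statistic is essentially no more informative than $d$ linear measurements. Li et al. (2014) prove a result in this spirit for discrete streams with deletions. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths (DeVore et al. 1989). We write $\|\cdot\|$ for the total variation norm.

**Lemma 3** *Let $(t_n)$ be an updatable statistic of dimension $d$, and let $S$ be a finite subset of a compact convex set $K$. The zero-sum vectors in $\mathbb R^S$ have a subspace $H$ of codimension at most $d$ with the following property. If $F,G$ are distributions on $S$ and $F-G\in H$, then there are two samples in $K$, of equal size and with equal statistics, whose empirical distributions are arbitrarily close to $F$ and $G$ in total variation.*

**Proof of Lemma 3.** Identify a sample in $K$ with its counting measure. Write $\mu\sim\nu$ if two samples have the same size and statistic. By symmetry and updating, $\mu\sim\nu$ implies $\mu+\lambda\sim\nu+\lambda$, so equivalences can be added.

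Let $H$ consist of the zero-sum vectors that are limits in total variation of measures $b(\mu-\nu)$, with $\mu\sim\nu$ and $b>0$ rational. By clearing denominators, such measures are closed under sums and rational multiples. Hence $H$ is a subspace.

Suppose a $(d+1)$-dimensional space $E$ of zero-sum vectors meets $H$ only at $0$. Let $U$ be uniform on $S$. Take a sphere about $0$ in $E$ so small that $U+v\ge0$ on it. For $v$ on this sphere, let $Q_v:[0,1]\to S$ take the points of $S$, in a fixed order, on consecutive intervals whose lengths are given by $U+v$. The sample $\mu_v$ with points
$$n\int_{(i-1)/n}^{i/n}Q_v,\qquad i=1,\dots,n,$$
lies in $K$ and depends continuously on $v$. Since $Q_v$ has fewer than $|S|$ jumps, $\|\mu_v/n-(U+v)\|\le2|S|/n$. The Borsuk–Ulam theorem gives $v_n$ on the sphere with $\mu_{v_n}\sim\mu_{-v_n}$. Any limit point of the $v_n$ is a nonzero element of $E\cap H$, a contradiction. So $H$ has codimension at most $d$.

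Now let $F-G\in H$, and choose $\mu\sim\nu$ and $b$ with $\|b(\mu-\nu)-(F-G)\|\le\delta$. Write $\mu=w+\mu'$ and $\nu=w+\nu'$, where $w=\min(\mu,\nu)$. Then $b\mu'$ and $b\nu'$ are within $\delta$ of $(F-G)^+$ and $(F-G)^-$. Exchanging one copy at a time gives $w+j\mu'\sim w+j\nu'$ for every $j$. Add the sample $\lfloor(j/b)\min(F,G)\rfloor$ to both sides. After multiplication by $b/j$, the two sides converge as $j\to\infty$ to measures within $\delta$ of $F$ and $G$. Normalizing these measures moves them by at most a further $\delta$. $\square$

We also use a standard fact about widths:

$(*)$ *A subspace of $\mathbb R^N$ of dimension at least $N/2$ contains a vector of Euclidean norm at most $1$ with some coordinate at least $1/2$.*

Indeed, the orthogonal projection onto the subspace has trace at least $N/2$, so one of its columns qualifies.

**Proof of Theorem 3.** For each lower bound, we find $F-G\in H$ such that no decision is $(1+\epsilon)$-optimal for both distributions. The inequalities are strict and only a compact set of decisions matters. They therefore persist for the samples of Lemma 3, with $K$ the convex hull of $S$.

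(a) The zero set is a convex cone. If it is a subspace, the convex function $\psi$ is constant along its translates, and is definite on its orthogonal complement. Apply (3) to the projections of $x$ and $a$. For compact $A$, rule (4) then works as before.

Otherwise there is a vector $e$ with $\psi(e)>0=\psi(-e)$. For $S=\{0,e,\dots,(d+1)e\}$, the space $H$ contains a nonzero vector. Let $F$ and $G$ be its normalized positive and negative parts. Their last support points $je$ and $ie$ differ, and we may assume $j>i$. Take $A=\{ie,je\}$, $c(ie)=0$, and $c(je)=\tau>0$. Under $G$, the two decisions cost $0$ and $\tau$. Under $F$, they cost a fixed positive amount and $\tau$. For small $\tau$, neither decision serves both.

(b) Constants in this part depend only on $\psi$. Fix an integer $l>k+m$, and let $\Delta_e^l$ denote the $l$th forward difference with step $e$. If $\Delta_e^l\psi\equiv0$ for all $e$, then all distributional derivatives of order $l$ vanish and $\psi$ is a polynomial. So there are $e$ and $y$ such that $B=\Delta_e^l\psi$ has $B(y)\ne0$. By homogeneity and smoothness, $|B(h)|\le C|h|^{k-l}$ for large $|h|$. We can therefore fix $R$ with
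$$\sum_{z\in\mathbb Z^m\setminus\{0\}}|B(y+Rz)|\le|B(y)|/4 .$$

Let $S=R\{1,\dots,n_0\}^m$, with $n_0$ the least integer such that $N=n_0^m\ge2(d+1)$. Then $N\le Cd$ and $\dim H\ge N/2$. By $(*)$, some $v\in H$ of Euclidean norm at most $1$ has $v(x_0)\ge1/2$. Put $\Psi(a)=\sum_xv(x)\psi(x-a)$. The $l$th difference of $j\mapsto\Psi(x_0-y-je)$ at $j=0$ equals $\sum_xv(x)B(y+x-x_0)$, which has absolute value at least $|B(y)|/4$. Hence two of the points $x_0-y-je$, $0\le j\le l$, say $a$ and $a'$, satisfy $\Psi(a)-\Psi(a')\ge\gamma_1$ for a constant $\gamma_1>0$.

Let $F$ and $G$ be the normalized positive and negative parts of $v$. Write $D_F=\mathbb E_F[\psi(X-a)-\psi(X-a')]$, and define $D_G$ likewise. Since $\|v^+\|\le\sqrt N$, we have $D_F-D_G\ge\gamma_1/\sqrt N$. Take $A=\{a,a'\}$, and choose $c$ with minimum $0$ and $c(a')-c(a)=(D_F+D_G)/2$. Then $F$ prefers $a'$ and $G$ prefers $a$, each by at least $\gamma_1/(2\sqrt N)$. All costs are at most $CN^{k/m}$. Sufficiency thus requires $\epsilon\ge N^{-1/2-k/m}/C$, which is the claim.

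(c) Let $N=2d$ and $S=\{0,\dots,N\}$. Orders outside $[0,N]$ are dominated. The partial sums $y_i=v(0)+\dots+v(i-1)$, $1\le i\le N$, identify the zero-sum vectors with $\mathbb R^N$. By $(*)$, some $v\in H$ has $|y|\le1$ and $y_i\ge1/2$ for some $i$. In particular, $\|v^+\|=\|v^-\|\le\sqrt N$.

Let $b=\bar q/(2\sqrt N)$. Complete $bv^+$ and $bv^-$ to distributions $F$ and $G$ by adding the same masses at $0$ and $N$. Since $b\|v^\pm\|\le\bar q/2$, these masses can be chosen so that the two distribution functions average to $q$ on $(i-1,i)$. The slope of the expected cost is the distribution function minus $q$. On this interval it is at least $b/4$ under $F$ and at most $-b/4$ under $G$. By convexity, every order loses at least $b/8$ under one of the two. Both optimal costs are at most $\bar qN$, as one sees by ordering $0$ or $N$. Thus $\epsilon\ge1/(16N^{3/2})$. $\square$

## C Proofs of Theorems 4 and 5

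Throughout, we append the constant coordinate $1$ to $T$. By symmetry we assume $q\le1/2$.

**Proof of Theorem 4.** Let $\mu$ be the mean. Then $L_F(\mu)=\mathbb E(X-\mu)^+=\mathbb E(\mu-X)^+$. Any $a\le\mu$ costs at least $q\,\mathbb E(X-\mu)^+$, and any $a\ge\mu$ costs at least $(1-q)\mathbb E(\mu-X)^+$. This proves the first claim.

Let $T$ be differentiable at $y_0$, and fix $p\in(0,1/2)$. Let $G^0$ be the point mass at $y_0$. Let $F_\sigma^0$ put mass $1-p$ at $y_0-\sigma p$ and mass $p$ at $y_0+\sigma(1-p)$. The means agree, so as $\sigma\to0$,
$$D_\sigma=\mathbb E_{F_\sigma^0}[T]-\mathbb E_{G^0}[T]=o(\sigma).$$
Fix finitely many points whose images form a basis for the span of the values of $T$. Then $D_\sigma=\int T\,d\lambda$ for a signed measure $\lambda$ on these points with $\|\lambda\|=o(\sigma)$. The measures $F_\sigma^0+\lambda^-$ and $G^0+\lambda^+$ have the same integral of $T$, and hence the same mass $1+o(1)$. Normalize them to $F_\sigma$ and $G_\sigma$. The orders $y_0-\sigma p$ and $y_0$ show that
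$$L_{F_\sigma}^o\le qp\,\sigma+o(\sigma),\qquad L_{G_\sigma}^o=o(\sigma).\tag{9}$$

A rule based on $T$ places the same order under both distributions. Under $G_\sigma$, the atom at $y_0$ and (9) force that order to be $y_0+o(\sigma)$. Under $F_\sigma$, the two main atoms then contribute a cost of $p(1-p)\sigma+o(\sigma)$. Hence $1-p\le(1+\epsilon)q$, and we let $p\to0$. $\square$

The next lemma produces differentiability from continuity alone. It applies twice the classical fact that integration over lines gains half a derivative (see Natterer 1986).

**Lemma 4** *Let $T:[0,1]\times\mathbb R\to\mathbb R^d$ be continuous. There are a line $y=\beta z+e$ and a point $(z_0,y_0)$ on it, with $0<z_0<1$, that have the following property. If $Q$ projects orthogonally onto the orthogonal complement of $\{T(z,\beta z+e):0\le z\le1\}$, then $y\mapsto QT(z_0,y)$ is differentiable at $y_0$.*

**Proof of Lemma 4.** For a matrix-valued function $g$ on $\mathbb R^2$, let $\hat g$ be its Fourier transform in the second variable, and define
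$$[g]_s^2=\iint|\omega|^{2s}|\hat g(z,\omega)|^2\,d\omega\,dz,\qquad R_\pm g(\beta,e)=\int g(z,e\pm\beta z)\,dz .$$
If $g$ is bounded and measurable with compact support, then $\widehat{R_\pm g}(\beta,\omega)=\int\hat g(z,\omega)\exp(\pm i\omega\beta z)\,dz$. Plancherel's theorem in $\beta$ gives
$$[R_\pm g]_{s+1/2}^2=2\pi\,[g]_s^2.\tag{10}$$
Plancherel's theorem also shows that $[g]_{1/2}^2$ is a constant multiple of
$$\iiint\frac{|g(z,y)-g(z,y')|^2}{|y-y'|^2}\,dy\,dy'\,dz.\tag{11}$$

We need one fact about a continuous family of positive semidefinite matrices. Near a point of maximal rank, the rank is constant and the nonzero eigenvalues stay away from zero. There, the projections onto the kernel and the range are smooth functions of the matrix. After a cutoff, these functions may be taken bounded and globally Lipschitz.

*First transform.* Let $g=TT^\top$ on $[0,1]\times[-2,2]$ and $g=0$ elsewhere, and put $\Gamma=R_+g$. By (10), $[\Gamma]_{1/2}<\infty$. For $|\beta|,|e|<1$, the matrix $\Gamma(\beta,e)$ is continuous and positive semidefinite, and the projection $Q(\beta,e)$ onto its kernel is the one in the lemma. Let $\chi\ge0$ be smooth, not identically zero, and supported in a small neighborhood of a point of maximal rank in this square. On that neighborhood, $Q$ is a bounded Lipschitz function of $\Gamma$. So (11) gives $[\chi Q]_{1/2}<\infty$.

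*Second transform.* Put
$$\Theta(z,y)=R_-(\chi Q)(z,y)=\int(\chi Q)(\beta,y-\beta z)\,d\beta .$$
This matrix is continuous and positive semidefinite, and $[\Theta]_1<\infty$ by (10). So for almost every $z$, the function $\Theta(z,\cdot)$ is absolutely continuous, and hence differentiable almost everywhere.

The points with $0<z<1$ that lie on some line with $\chi(\beta,e)>0$ form a nonempty open set. Within it, take a small rectangle around a point where $\Theta$ has maximal rank. On this rectangle, the projection $P$ onto the range of $\Theta$ is a smooth function of $\Theta$. Hence the rectangle has an interior point $(z_0,y_0)$ at which $P(z_0,\cdot)$ is differentiable.

*Conclusion.* For every line through $(z,y)$ with $\chi>0$, we have $Q(\beta,e)T(z,y)=0$. Thus $\Theta T=0$, and so $PT=0$ on the rectangle. Fix a line through $(z_0,y_0)$ with $\chi>0$, and let $Q$ be its projection. If $\Theta(z_0,y_0)w=0$, then the integral of $\chi\,|Q(\cdot)w|^2$ over the lines through $(z_0,y_0)$ is zero, and continuity gives $Qw=0$. Hence $Q=QP(z_0,y_0)$. For $y$ near $y_0$, it follows that
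$$QT(z_0,y)=Q\big[P(z_0,y_0)-P(z_0,y)\big]T(z_0,y).$$
The left side vanishes at $y_0$. Divided by $y-y_0$, the right side converges as $y\to y_0$, because $T$ is continuous. $\square$

**Proof of Theorem 5.** Take the line and the point of Lemma 4. Define $F_\sigma^0$, $G^0$, and $D_\sigma$ as in the proof of Theorem 4, with the covariate fixed at $z_0$. By Lemma 4, $QD_\sigma=o(\sigma)$. By continuity, $(I-Q)D_\sigma=o(1)$, and this vector lies in the span of $T$ along the line. Therefore
$$D_\sigma=\int T\,d(\lambda_1+\lambda_2),$$
where $\lambda_1$ is supported on fixed points of the line with $\|\lambda_1\|=o(1)$, and $\lambda_2$ is supported on fixed points with $\|\lambda_2\|=o(\sigma)$. Form $F_\sigma$ and $G_\sigma$ as before, with $\lambda=\lambda_1+\lambda_2$.

As ordering rules, use the line shifted down by $\sigma p$ and the line itself. Each costs $O(\sigma)$ at the points of $\lambda_1$ and $O(1)$ at the points of $\lambda_2$, so (9) still holds. The rest of the earlier argument uses only the main atoms. It applies to the order that the chosen rule places at $z_0$. $\square$

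**Remark.** For continuous $T$, Theorems 4 and 5 remain true if the rule only has to work on ordinary, unweighted samples. Let $K$ be a compact convex set containing the supports for all small $\sigma$. Choose a finite $S\subset K$ that contains the supports of $F_\sigma$ and $G_\sigma$ and for which $T(S)$ and $T(K)$ have the same affine hull, of dimension $d'$. Apply Lemma 3 in the coordinates of this hull. The space $H$ has codimension at most $d'$ and lies in the kernel of $v\mapsto\int T\,dv$, which has codimension $d'$. The two are therefore equal. So $F_\sigma$ and $G_\sigma$ can be replaced by samples with equal statistics and total variation error $o(\sigma)$, which changes none of the estimates.

## D Proofs of the Performance Results

**Proof of Theorem 6.** Translate so that $0$ is an optimal decision, and let $\sigma=\mathbb E|X|\le L_F^o/\kappa$. If $\sigma=0$, the empirical distribution equals $F$ and Theorem 2 applies. Otherwise, let $\hat L$ be the empirical cost. Theorem 2 and the triangle inequality give
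$$\hat L(\hat a)\le(1+\epsilon)\hat L(0),\qquad\kappa|\hat a|\le\hat L(\hat a)+\hat L(0)\le3\hat L(0).$$
Define
$$f_a(x)=\frac{\psi(x-a)-\psi(x)}{|a|+\sigma},\qquad V=\sup_a\Big|\frac1n\sum_if_a(\hat X_i)-\mathbb E f_a(X)\Big| .$$
Then $|f_a|\le\Lambda$, and
$$L_F(\hat a)-L_F^o\le\epsilon\hat L(0)+V\big(3\hat L(0)/\kappa+\sigma\big).$$
Replacing $\hat X_1$ by an independent copy changes $V$ by at most $2\Lambda/n$. By symmetry,
$$\mathbb E[V\hat L(0)]=\mathbb E\big[V\,(c(0)+\psi(\hat X_1))\big]\le(\mathbb EV+2\Lambda/n)L_F^o .$$
The expected excess cost is thus at most $[\epsilon+(4/\kappa)(\mathbb EV+2\Lambda/n)]L_F^o$.

It remains to bound $\mathbb EV$. The bracketing maximal inequality (van der Vaart 1998, Corollary 19.35) states that
$$\sqrt n\,\mathbb EV\le C\int_0^\Lambda\sqrt{1+\log N(\tau)}\,d\tau ,$$
where $N(\tau)$ is the number of brackets of $L^2(F)$-width $\tau$ needed to cover the class $\{f_a\}$.

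Let $0<\delta\le1$. The map $a\mapsto f_a(x)$ is $(2\Lambda/\sigma)$-Lipschitz. So the functions with $|a|\le\sigma/\delta^2$ are covered by $(3/\delta^3)^m$ brackets of width $4\Lambda\delta$. For larger $|a|$,
$$\Big|f_a(x)-\frac{\psi(-a)}{|a|+\sigma}\Big|\le2\Lambda\min\Big(1,\frac{\delta^2|x|}\sigma\Big).$$
The right side has $L^2(F)$ norm at most $2\Lambda\delta$, and the constant subtracted on the left lies in $[0,\Lambda]$. Hence $\lceil1/\delta\rceil$ further brackets of width $5\Lambda\delta$ suffice. It follows that $\mathbb EV\le C\Lambda\sqrt{m/n}$. $\square$

**Proof of Proposition 1.** Take $B\ge25$, and put $\eta=1/(\sqrt B-1)\le1/4$ and $x_i=B^i$ for $1\le i\le d+1$. Choose $\lambda\ne0$ with $\sum_i\lambda_i(T(x_i)-T(0))=0$. Let $j$ maximize $|\lambda_i|\sqrt{x_i}$. Scale $\lambda$ so that $\lambda_j=1$, and measure quantities in units of $x_j$. Then $|\lambda_i|\le B^{(j-i)/2}$, so for $a\ge0$,
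$$\sum_{i\ne j}|\lambda_i|\min(a,x_i)\le\eta(1+a).$$

For small $b>0$, let $F$ put mass $b\lambda_i^+$ on each $x_i$, a further $1-q-b/2$ on $x_j$, and the rest on $0$. Define $G$ in the same way from $\lambda^-$. Then $\mathbb E_F[T]=\mathbb E_G[T]$. The expected profits $\pi(a)=\mathbb E\min(a,X)-(1-q)a$ satisfy
$$\pi_G(a)\le b\big[\eta(1+a)-a/2\big],\qquad\pi_F(a)\le b\big[\eta(1+a)+a/2\big],\qquad\pi_F(1)\ge b/2 .$$
An order that meets the guarantee under $G$ has $\pi_G(a)\ge0$, and hence $a\le4\eta$. Under $F$ it then earns at most $4b\eta$, which is at most the fraction $8\eta$ of the optimum. For large $B$, this fraction is below $\gamma$. $\square$
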